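# How much is lost when the screening effect fails?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein (2015) showed that fluctuations in an isotropic spectral density with a power-law tail improve prediction of a field observed everywhere in small white noise. We determine the error when the field is observed only in a window that is large compared with the smoothing bandwidth. The spectral measure must have a power-law tail, but need not be isotropic, have a density or obey a pointwise bound. Along subsequences, and for all but countably many dilations of a convex window, the normalized error converges to the value of a quadratic minimization problem over stationary random fields. For periodically modulated isotropic densities, this value is given by finite Toeplitz matrices. As a consequence, Stein's conjecture on shrinking windows is false in every dimension, and we characterize the periodically modulated densities for which it holds. We also prove his conjecture that screening fails for a particular chirp density observed without noise on a fine grid. The ratio of errors in that problem has lower limit $2/e$ and does not converge.

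*Keywords:* Kriging; screening effect; Wiener filter; Toeplitz matrix; stationary random measure

## 1. Introduction

Let $Z$ be a mean zero, weakly stationary field on $\mathbb R^d$ with finite spectral measure $F$. Suppose it is observed on an open set $B$ in independent white noise with spectral density $\epsilon$. Write $\hat v(\omega)=\int e^{i\omega\cdot x}v(x)\,dx$ and $\mathcal P(B)=\{\hat v:v\in C_c^\infty(B)\}$. The mean squared error of the best linear predictor of $Z(0)$ is

$$V_{\epsilon,B}=\inf_{q\in\mathcal P(B)}\Big\{\int|1-q|^2\,dF+\epsilon\int|q|^2\,d\omega\Big\}.\tag{1}$$

We write $V_{\epsilon,r}$ when $B$ is the ball $B_r$ of radius $r$ about $0$, and $V_\epsilon$ when $B=\mathbb R^d$. If $f$ is the density of the absolutely continuous part of $F$, then $V_\epsilon=\int\epsilon f/(\epsilon+f)\,d\omega$. A screening effect holds if $V_\epsilon/V_{\epsilon,B}\to1$ as $\epsilon\downarrow0$.

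Stein (2015) considered isotropic densities $f$ for which

$$F\{|\omega|>u\}\sim Cu^{-\alpha}\quad(u\to\infty)\tag{2}$$

with $C,\alpha>0$. He compared $f$ with the power law $g(u)=\bar Cu^{-\alpha-d}$ having the same tail. His Proposition 2 states that $\limsup V_\epsilon(f)/V_\epsilon(g)<1$ if, as $u\to\infty$,

$$\limsup\frac{f(u)}{g(u)}<\infty,\qquad \int_u^\infty\{f(t)-g(t)\}^2t^{d-1}dt\asymp u^{-2\alpha-d}.\tag{3}$$

His Proposition 3 treats densities satisfying (2) and

$$f(u)=g(u)\{P(\rho(u))+o(1)\}\quad(u\to\infty).\tag{4}$$

Here $P\ge0$ is bounded and measurable, with period 1 and mean 1, and

$$\rho(0)=0,\quad\rho'>0,\quad u\rho'(u)\to\infty,\quad \rho'(t)/\rho'(u)\to1\ \text{ as }u\to\infty,\ t/u\to1.\tag{5}$$

With $\beta=d/(\alpha+d)$, its conclusion is

$$V_\epsilon(f)/V_\epsilon(g)\to\int_0^1P(t)^\beta dt.\tag{6}$$

Both propositions concern observation of all of $\mathbb R^d$, whereas screening involves a window. Stein conjectured, in his equation (20), that (2) and (3) imply

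$$\limsup_{\epsilon\downarrow0}V_\epsilon/V_{\epsilon,r_\epsilon}<1\tag{7}$$

whenever $r_\epsilon\to0$ and $r_\epsilon^{d-1}/\epsilon\to\infty$. He verified this for two examples by equivalence of Gaussian measures.

Most other work gives conditions under which screening does hold (Stein, 2002, 2011; Bao, Ye and Yang, 2020; Porcu et al., 2020), or rates for special kernels (Schäfer, Sullivan and Owhadi, 2021). Chigansky, Kleptsyna and Marushkevych (2018) obtain exact small-noise errors on an interval for fractional processes, whose spectra do not fluctuate. We know of no earlier formula describing how the error for a fluctuating spectrum depends on the window.

This paper gives such a formula. Section 2 illustrates it on Stein's examples. Section 3 gives the general result and its explicit form under (4). Section 3.1 deduces a necessary and sufficient version of Stein's Proposition 2 and settles (7). Section 4 settles his conjecture for observations without noise, and Section 5 discusses limitations. The longer proofs are in the Appendix.

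The general result uses translation-invariant Young measures on local patterns, a device due to Alberti and Müller (2001) and developed by Sandier and Serfaty (2012). We apply it in the frequency domain. The limiting problem is analogous to the cell problems of stochastic homogenization (Dal Maso and Modica, 1986).

## 2. Two examples

Let $T_n$ be the Toeplitz matrix with entries $\int_0^1P(t)e^{2\pi i(j-k)t}dt$, $-n\le j,k\le n$. For $s>0$ put

$$H_n(s)=\big[sT_n(I+sT_n)^{-1}\big]_{00}=\min_{a}\int_0^1\{sP|1-a|^2+|a|^2\}\,dt,\tag{8}$$

where $a$ ranges over trigonometric polynomials of degree at most $n$. The equality follows by minimizing a quadratic form in the coefficients of $1-a$. Thus $H_n(s)$ decreases from $H_0(s)=s/(1+s)$ to $H_\infty(s)=\int_0^1sP/(1+sP)\,dt$.

Suppose first that $\rho(u)=\theta u/(2\pi)$. Theorem 3 below shows that, for fixed $r$ with $n\theta<r<(n+1)\theta$,

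$$V_{\epsilon,r}(f)/V_\epsilon(g)\to[T_n^\beta]_{00}.\tag{9}$$

This is the finite-window form of (6).

The triangular covariance $(\theta-|x|)^+$ on $\mathbb R$ has $P(t)=1-\cos2\pi t$ and $\beta=1/2$. Put $N=n+1$. The matrix $T_n$ is tridiagonal, with eigenvalues $1-\cos\{k\pi/(2N)\}$ for $1\le k<2N$. The squared central coordinates of its unit eigenvectors are $N^{-1}\sin^2(k\pi/2)$. Hence

$$[T_n^\beta]_{00}=\frac1N\sum_{j=1}^N\Big\{1-\cos\frac{(2j-1)\pi}{2N}\Big\}^\beta.\tag{10}$$

For $\beta=1/2$ this equals $[\sqrt2N\sin\{\pi/(4N)\}]^{-1}$, while the limit in (6) is $2\sqrt2/\pi$. Therefore

$$\lim_{\epsilon\downarrow0}\frac{V_\epsilon}{V_{\epsilon,r}}=\frac{\sin\{\pi/(4N)\}}{\pi/(4N)}\qquad\text{for }(N-1)\theta<r<N\theta.$$

The successive values are $0.900,\ 0.974,\ 0.989,\dots$, so no fixed window gives a screening effect. Translating $P$ does not change (8) or (10). Thus (10) with $\beta=3/4$ also covers the spherical model on $\mathbb R^3$ with range $\theta$.

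The second example is Stein's chirp density on $\mathbb R$, which can be defined by

$$\pi u^2h(u)=1+\sin\frac{u^2}{2\pi}+\frac{u^2/(2\pi^2)-1}{(1+u^2)^2}.\tag{11}$$

Here $g(u)=1/(\pi u^2)$, $P(t)=1+\sin2\pi t$ and $\rho(u)=(u/2\pi)^2$. Inverting the tridiagonal matrix gives

$$H_n(s)=1-\frac{\tanh\{(n+1)\operatorname{arccosh}(1+1/s)\}}{\sqrt{1+2s}},$$

which is strictly decreasing in $n$. If $r_\epsilon/\sqrt\epsilon\to\infty$ and $\pi r_\epsilon\sqrt\epsilon\to\lambda\in[0,\infty]$, Theorem 3 gives

$$\frac{V_{\epsilon,r_\epsilon}(h)}{V_\epsilon(g)}\to\frac1{\sqrt\pi}\int_{\mathbb R}H_{\lfloor\lambda/|\xi|\rfloor}\Big(\frac1{\pi\xi^2}\Big)d\xi .$$

This limit decreases strictly from $1$ to $2\sqrt2/\pi$ as $\lambda$ increases. Stein showed that no fixed radius gives a screening effect for $h$. We now see that one occurs if and only if $r_\epsilon\sqrt\epsilon\to\infty$.

## 3. Main results

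We now drop isotropy and allow any finite $F$. Given a bandwidth $\delta=\delta(\epsilon)\to0$, define the rescaled spectral measure

$$\mu_\epsilon(A)=\epsilon^{-1}\delta^dF(A/\delta).$$

Let $X=\mathbb R^d\setminus\{0\}$ and $\kappa(\xi)=\min(1,|\xi|^m)$. Our only assumption on $F$ is that, for some $\delta$, some $m>0$ and some positive continuous $g$ on $X$ with $\int\kappa g<\infty$,

$$\kappa\,\mu_\epsilon\to\kappa g\,d\xi\quad\text{weakly, as finite measures on }\mathbb R^d.\tag{12}$$

An isotropic $F$ satisfying (2) satisfies (12) with $\delta=\epsilon^{1/(\alpha+d)}$, any $m>\alpha$ and $g(\xi)=\bar C|\xi|^{-\alpha-d}$. Indeed, $\mu_\epsilon\{|\xi|>t\}$ then converges to $Ct^{-\alpha}$ and is bounded by a fixed multiple of $t^{-\alpha}$. Put

$$v_0=\int\frac g{1+g}\,d\xi,\qquad V^0_\epsilon=\epsilon\delta^{-d}v_0 .$$

In Stein's setting, $V_\epsilon^0=V_\epsilon(g)$.

Let $r=r_\epsilon$ satisfy $R=r/\delta\to\infty$. The radius may shrink, stay fixed or grow. The frequencies that matter are of order $1/\delta$, and a window of size $r$ resolves them to within $1/r$. We therefore magnify the spectrum around each frequency, setting

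$$M_{\epsilon,\xi}(A)=R^d\mu_\epsilon(\xi+A/R).$$

If $F$ has a density $f$, this measure has density $x\mapsto f(\xi/\delta+x/r)/\epsilon$.

Let $\xi$ be random with standard normal density $\phi$. A *tangent* is a limit in law $(\xi,M)$ of $(\xi,M_{\epsilon,\xi})$ along a sequence $\epsilon\downarrow0$, using the vague topology on Radon measures. The density $\phi$ serves only as a normalization. We remove it by writing

$$\mathbf EY=E\{Y/\phi(\xi)\}=\int E(Y\mid\xi)\,d\xi.$$

Define shifts by $\theta_yM(A)=M(y+A)$ and $\theta_yp(x)=p(y+x)$.

Let $C\subset\mathbb R^d$ be compact. A random continuous complex function $p$, defined jointly with a copy of $(\xi,M)$, is *admissible for $C$* if:

* $(\xi,\theta_yM,\theta_yp)$ has the same law for every $y$;
* $\mathbf E|p(0)|^2<\infty$;
* almost surely, $p$ is the Fourier transform of a distribution supported in $C$.

With $Q=[0,1)^d$, define

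$$\mathcal J(p)=\mathbf E\Big\{\int_Q|1-p|^2\,dM+|p(0)|^2\Big\},\qquad\Lambda(C)=\inf_{p\text{ admissible for }C}\mathcal J(p).\tag{13}$$

**Theorem 1.** *Assume (12) and $r_\epsilon/\delta\to\infty$. Every sequence $\epsilon\downarrow0$ has a subsequence along which a tangent exists. Along any sequence with a tangent, and for every bounded open $D$ containing $0$,*

$$\Lambda(\bar D)\le\liminf\frac{V_{\epsilon,r_\epsilon D}}{\epsilon\delta^{-d}}\le\limsup\frac{V_{\epsilon,r_\epsilon D}}{\epsilon\delta^{-d}}\le\inf_{C\subset D\text{ compact}}\Lambda(C).$$

*If $D$ is also convex, then for all $c>0$ outside a countable set,*

$$V_{\epsilon,cr_\epsilon D}\sim\epsilon\delta^{-d}\Lambda(c\bar D).$$

The jumps in (9) show that exceptional values of $c$ do occur.

The next result identifies the windows that gain nothing from the fluctuations of the spectrum. For $k\in\mathcal P(D)$ let

$$S_\epsilon^k(\xi)=R^d\int k(R(\zeta-\xi))\,\kappa(\zeta)\,\mu_\epsilon(d\zeta).$$

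Up to scaling, this is the spectrum obtained by high-pass filtering $Z$ and then tapering its covariance to the window.

**Theorem 2.** *Assume (12) and $r_\epsilon/\delta\to\infty$, and let $D$ be bounded, open and convex with $0\in D$.*

*(i) $\limsup V_{\epsilon,r_\epsilon D}/V_\epsilon^0\le1$.*

*(ii) Along any given sequence $\epsilon\downarrow0$, we have $V_{\epsilon,cr_\epsilon D}\sim V^0_\epsilon$ for every $c\in(0,1)$ if and only if, for every $k\in\mathcal P(D)$, $S^k_\epsilon\to\kappa g\int k$ in measure on bounded sets.*

For the densities in Stein's Proposition 3, problem (13) can be solved, and subsequences are not needed.

**Theorem 3.** *Let $f$ be isotropic and satisfy (2), (4) and (5). Let $\delta=\epsilon^{1/(\alpha+d)}$ and $r_\epsilon/\delta\to\infty$. Put*

$$\Psi_\epsilon(c)=\frac1{v_0}\int H_{n(\xi)}(g(\xi))\,d\xi,\qquad n(\xi)=\Big\lfloor\frac{c\,r_\epsilon}{2\pi\rho'(|\xi|/\delta)}\Big\rfloor .$$

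*Then, for every $\eta\in(0,1)$,*

$$\Psi_\epsilon(1+\eta)-o(1)\le\frac{V_{\epsilon,r_\epsilon}(f)}{V_\epsilon(g)}\le\Psi_\epsilon(1-\eta)+o(1).\tag{14}$$

*Suppose also that $\rho'(tu)/\rho'(u)\to t^{\gamma-1}$ as $u\to\infty$ for every $t>0$, and that $r_\epsilon/\{2\pi\rho'(1/\delta)\}\to\lambda\in[0,\infty]$. Unless $\gamma=1$ and $\lambda$ is a positive integer,*

$$\frac{V_{\epsilon,r_\epsilon}(f)}{V_\epsilon(g)}\to\frac1{v_0}\int H_{\lfloor\lambda|\xi|^{1-\gamma}\rfloor}(g(\xi))\,d\xi.\tag{15}$$

Since $\int tg/(1+tg)\,d\xi=t^\beta v_0$ for $t\ge0$, diagonalizing $T_n$ turns (15) into (9) when $\gamma=1$. The case $\lambda=\infty$ gives the constant in (6). That constant does not involve $\rho$, but $\rho$ determines how far one must look to attain it: the critical radius is of order $\rho'(1/\delta)$.

### 3.1. Consequences for the screening effect

Write $f_\epsilon(\xi)=f(\xi/\delta)/\epsilon$, where $f$ is the density of the absolutely continuous part of $F$.

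**Corollary 1.** *Assume (12). There are radii $r_\epsilon\to0$ with $r_\epsilon/\delta\to\infty$ and $V_{\epsilon,r_\epsilon}\sim V_\epsilon^0$. Moreover, $\limsup V_\epsilon/V^0_\epsilon<1$ if and only if there is no sequence $\epsilon\downarrow0$ along which $f_\epsilon\to g$ in measure on bounded sets.*

*Proof.* Let $d_\epsilon\to0$ be the bounded Lipschitz distance between the two measures in (12). Choose $R\to\infty$ so slowly that $R^{d+1}d_\epsilon\to0$ and $R\delta\to0$. Replacing $\kappa\mu_\epsilon$ by $\kappa g\,d\xi$ changes $S^k_\epsilon$ uniformly by $O(R^{d+1}d_\epsilon)$. The resulting function converges in $L^1$ to $\kappa g\int k$. Theorem 2 with $D=B_2$ and $c=1/2$ gives the first assertion.

If $f_\epsilon\to g$ in measure along a sequence, Fatou's lemma gives $\liminf V_\epsilon/V_\epsilon^0\ge1$ along it. Conversely, suppose this last inequality holds along a sequence. Fix $k\in\mathcal P(B_1)$ with $\int k=1$. By the Lebesgue differentiation theorem, we can choose $R\to\infty$ so fast that $S_\epsilon^k-\kappa f_\epsilon\to0$ in measure on bounded sets. Since $V_\epsilon\le V_{\epsilon,cr_\epsilon}$, Theorem 2(i) gives $V_{\epsilon,cr_\epsilon}\sim V_\epsilon^0$ for every $c$. Part (ii) then gives $f_\epsilon\to g$ in measure. ∎

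Under (3), $f_\epsilon/g$ is bounded on $|\xi|\ge1$ and $\int_{|\xi|\ge1}(f_\epsilon-g)^2\asymp1$. Convergence in measure is then impossible, so Corollary 1 contains Stein's Proposition 2. It also shows that (7) holds for some shrinking windows with $r_\epsilon/\delta\to\infty$. It need not hold for all of them.

**Corollary 2.** *Let $f$ be as in Theorem 3, with $P$ not almost everywhere constant. Then $f$ satisfies (3), and (7) holds for every $r_\epsilon\to0$ if and only if $\liminf_{u\to\infty}\rho'(u)>0$.*

*Proof.* Condition (3) follows from (4) and the equidistribution property (A.6) below, applied to $(P-1)^2$.

Suppose $\liminf\rho'>0$. Increasing $r_\epsilon$ only increases $V_\epsilon/V_{\epsilon,r_\epsilon}$, so we may assume $r_\epsilon\ge\delta^{1/2}$. Then $n(\xi)\to0$ for each $\xi\neq0$. By (14) and (6), $V_\epsilon/V_{\epsilon,r_\epsilon}\to\int P^\beta<1$.

Otherwise, take a sequence with $\rho'(1/\delta)\to0$ and put $r_\epsilon=\rho'(1/\delta)^{1/2}$. By (5), $r_\epsilon/\delta\to\infty$ and $n(\xi)\to\infty$ for each $\xi\ne0$. Now (14) and (6) give $V_\epsilon/V_{\epsilon,r_\epsilon}\to1$. ∎

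For a concrete counterexample to (7) in any dimension, take

$$f(u)=(2+\sin\sqrt u)(1+u^2)^{-(\alpha+d)/2},\qquad r_\epsilon=\delta^{1/4}.$$

All of Stein's conditions hold, including $r_\epsilon^{d-1}/\epsilon\to\infty$. But (15) applies with $\gamma=1/2$ and $\lambda=\infty$, so $V_{\epsilon,r_\epsilon}\sim V_\epsilon$.

## 4. Exact observations on a grid

Let $\sigma^2(\Delta,J)$ be the mean squared error for predicting $Z(0)$ from $Z(\Delta),\dots,Z(J\Delta)$, without noise, under the density $h$ in (11). Stein (2015, equation (28)) conjectured that

$$\limsup_{\Delta\downarrow0}\ \sigma^2(\Delta,\infty)/\sigma^2(\Delta,1)<1.$$

His computations suggested that the limit might exist and be about $0.73$.

For $0<t<1$ define

$$w_\ell(t)=\frac{\sin^2\pi t}{\pi^2(t+\ell)^2},\qquad A(t,y,z)=\sum_{\ell\in\mathbb Z}w_\ell(t)e^{2\pi i(\ell y+\ell^2z)}.$$

The weights $w_\ell(t)$ sum to one, so $|A|\le1$. Put

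$$\Gamma(z)=\exp\int_0^1\!\!\int_0^1\log\frac{1+\sqrt{1-|A(t,y,z)|^2}}2\,dy\,dt .$$

**Theorem 4.** *Under the density $h$, as $\Delta\downarrow0$,*

$$\sigma^2(\Delta,\infty)/\sigma^2(\Delta,1)=\Gamma(\Delta^{-2})+o(1).$$

*The function $\Gamma$ is continuous, has period $1/2$, and satisfies*

$$2/e\le\Gamma(z)\le(1+3^{-1/2})/2<0.789.$$

*Moreover, $\Gamma(z)=2/e$ if and only if $2z$ is an integer.*

The conjectured inequality is therefore true, but the limit does not exist. The lower limit $2/e=0.7357\ldots$ agrees with Stein's estimate. Several of the spacings he used, including $0.1$ and $0.01$, make $\Delta^{-2}$ an integer.

## 5. Discussion

Stein's propositions measure the total benefit of spectral fluctuations. Theorems 1–3 show where in space that benefit is collected. Under (4), fluctuations at frequency $u$ become useful when the window reaches distance $2\pi\rho'(u)$, and a further gain is possible at each multiple of that distance. Densities with the same constant in (6) can therefore need shrinking, fixed or growing windows.

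Some cases remain open. We do not treat windows comparable to the bandwidth $\delta$. At the exceptional radii, such as $r=\theta$ for the triangular model, we obtain only bounds. Theorem 4 concerns a single density, and we have not evaluated $\max\Gamma$.

## Appendix A. Proofs

Write $L_\epsilon(B)=V_{\epsilon,B}/(\epsilon\delta^{-d})$. Rescaling (1) gives

$$L_\epsilon(rD)=\inf_{q\in\mathcal P(RD)}J(q;\mu_\epsilon),\qquad J(q;\mu)=\int|1-q|^2d\mu+\int|q|^2d\xi .$$

Functions in $\mathcal P(D)$ are Schwartz functions, and $\mathcal P(D_1)\mathcal P(D_2)\subset\mathcal P(D_1+D_2)$. Fix $\psi=|\hat u|^2$, where $u\in C_c^\infty(B_{1/2})$ is a probability density. Then $\psi\in\mathcal P(B_1)$, $0\le\psi\le1$ and $1-\psi(x)=O(|x|^2)$.

For Borel $G\ge0$, a change of variables gives

$$\iint G(\xi,x)\,M_{\epsilon,\xi}(dx)\,d\xi=\iint G(\zeta-x/R,x)\,dx\,\mu_\epsilon(d\zeta).\tag{A.1}$$

By stationarity, for admissible $p$ and any probability density $\chi$,

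$$\mathcal J(p)=\mathbf E\,j(p;M),\qquad j(b;N)=\int\chi|1-b|^2dN+\int\chi|b|^2dx.\tag{A.2}$$

**Lemma 1.** *Assume (12) and $R\to\infty$.*

*(a) Every sequence $\epsilon\downarrow0$ has a subsequence with a tangent.*

*(b) A tangent satisfies $(\xi,\theta_yM)\overset d=(\xi,M)$ and $E(M\mid\xi)\le g(\xi)\,dx$.*

*(c) Let $a$ be continuous with $a/\kappa$ bounded, and let $k$ be continuous and integrable. Along a sequence with a tangent,*

$$\int k(x)a(\xi+x/R)\,M_{\epsilon,\xi}(dx)\to a(\xi)\int k\,dM$$

*in law, jointly with $\xi$ and jointly for finitely many $k$.*

*Proof.* For nonnegative $\varphi\in C_c(X)$ and $k\in C_c(\mathbb R^d)$, (A.1) and (12) give

$$\int\varphi(\xi)\int k\,dM_{\epsilon,\xi}\,d\xi\to\int\varphi g\int k.$$

Hence the mass that $M_{\epsilon,\xi}$ gives to each ball is tight, and Prokhorov's theorem gives (a). Fatou's lemma gives the bound in (b).

We have $\theta_yM_{\epsilon,\xi}=M_{\epsilon,\xi+y/R}$, and the law of $\xi+y/R$ converges in total variation to that of $\xi$. This gives the invariance in (b).

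Part (c) follows from the continuous mapping theorem when $k$ has compact support. For general $k$, (A.1) bounds the expected absolute value of the left side by $\|\phi\|_\infty\|k\|_1\int|a|\,d\mu_\epsilon$, which is $O(\|k\|_1)$. Part (b) gives the same bound for the right side. Approximation in $L^1$ completes the proof. ∎

**Proof of Theorem 1.**

*Lower bound.* Pass to a subsequence attaining the lower limit, which we may assume finite. Choose $q_\epsilon\in\mathcal P(RD)$ with $J(q_\epsilon;\mu_\epsilon)=L_\epsilon(rD)+o(1)$. Put $p_{\epsilon,\xi}(x)=q_\epsilon(\xi+x/R)$, which belongs to $\mathcal P(D)$.

Since $D$ is bounded, Plancherel's theorem gives, for every multi-index $\nu$ and every $x$,

$$\int|\partial^\nu p_{\epsilon,\xi}(x)|^2d\xi\le C_\nu\|q_\epsilon\|_2^2=O(1).\tag{A.3}$$

By Sobolev embedding and the Arzelà–Ascoli theorem, $p_{\epsilon,\xi}$ is tight for locally uniform convergence. Along a further subsequence, $(\xi,M_{\epsilon,\xi},p_{\epsilon,\xi})\to(\xi,M,p)$ in law. The limit is shift invariant by the argument for Lemma 1(b).

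Let $k\in\mathcal P(\mathbb R^d\setminus\bar D)$, so that $\int p_{\epsilon,\xi}\bar k=0$. Let $\varphi_T\in C_c(\mathbb R^d)$ take values in $[0,1]$ and equal one on $B_T$. By (A.3),

$$E\Big|\int p_{\epsilon,\xi}\bar k\varphi_T\Big|\le C\int_{|x|>T}|k|.$$

Letting $\epsilon\downarrow0$ and then $T\to\infty$ gives $\int p\bar k=0$ almost surely. Using a countable dense family of such $k$, we see that $p$ is admissible for $\bar D$.

Take a probability density $\chi\in C_c(\mathbb R^d)$. By (A.1), $\int j(p_{\epsilon,\xi};M_{\epsilon,\xi})\,d\xi=J(q_\epsilon;\mu_\epsilon)$. The functional $j$ is nonnegative and jointly continuous. Fatou's lemma and (A.2) give $\Lambda(\bar D)\le\mathcal J(p)\le\liminf L_\epsilon(rD)$.

*Upper bound.* Let $C\subset D$ be compact, and let $p$ be admissible for $C$ with $\mathcal J(p)<\infty$. We may add $0$ to $C$. Choose $\eta>0$ with $C+B_{3\eta}\subset D$, and take $\chi$ in (A.2) proportional to $\psi(\eta\,\cdot)$.

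Let $b_0\equiv1$ and $b_1\equiv0$, and let $b_2,b_3,\dots$ be uniformly dense in $\mathcal P(C+B_\eta)$. Put

$$m_n(N)=\min_{0\le i\le n}j(b_i;N),\qquad m_\infty(N)=\inf_nm_n(N).$$

Then $m_n\le1$, and $\chi b_i\in\mathcal P(C+B_{2\eta})$ for every $i$.

Almost surely $\int\chi(1+|p|^2)(dM+dx)<\infty$. For $0<t<\eta$, the function $p\,\psi(t\,\cdot)$ belongs to $\mathcal P(C+B_\eta)$, so $m_\infty(M)\le j(p\,\psi(t\,\cdot);M)$. Letting $t\downarrow0$ and using dominated convergence gives

$$\mathbf E\,m_\infty(M)\le\mathcal J(p).\tag{A.4}$$

The measures $\mu_\epsilon$ may have unbounded mass near $0$, so we damp them. For $\tau>0$ and an integer $l\ge m/4$, let $w(\xi)=\{1-\psi(\xi/\tau)\}^l$. Then:

* $0\le w\le1$, and $w^2/\kappa$ is bounded;
* $1-w\in\mathcal P(B_{l/\tau})$;
* $\|1-w\|_2=O(\tau^{d/2})$.

By (12), $w^2\mu_\epsilon\to w^2g\,d\xi$ weakly. Put $N_{\epsilon,\xi}(dx)=w^2(\xi+x/R)M_{\epsilon,\xi}(dx)$.

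Next we join local minimizers into a single filter. Fix $n\ge1$ and a compact annulus $K\subset X$. For $\xi\in K$, let $i(\xi)$ be the first index attaining $m_n(N_{\epsilon,\xi})$. For $\xi\notin K$, let $i(\xi)=1$. Define

$$q(\zeta)=\int R^d\chi(R(\zeta-\xi))\,b_{i(\xi)}(R(\zeta-\xi))\,d\xi .$$

This is a finite sum of convolutions of indicators of bounded sets with elements of $\mathcal P(R(C+B_{2\eta}))$. It therefore belongs to that class.

For each $\zeta$, the function $\xi\mapsto R^d\chi(R(\zeta-\xi))$ is a probability density. Applying Jensen's inequality to $|1-q|^2$ and $|q|^2$ and integrating gives

$$J(q;w^2\mu_\epsilon)\le\int_Km_n(N_{\epsilon,\xi})\,d\xi+\int_{K^c}\int\chi\,dN_{\epsilon,\xi}\,d\xi .$$

By Lemma 1(c) and $m_n\le1$, the first term converges to $\mathbf E\{1_K(\xi)m_n(w^2(\xi)M)\}$. This is at most $\mathbf E\{1_K(\xi)m_n(M)\}$. By (A.1), the second term converges to $\int_{K^c}w^2g$.

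Finally, put $\tilde q=(1-w)+wq$. For small $\epsilon$,

$$\tilde q\in\mathcal P\big(R(C+B_{2\eta})+B_{l/\tau}\big)\subset\mathcal P(RD).$$

We have $1-\tilde q=w(1-q)$ and $\|\tilde q\|_2\le\|q\|_2+\|1-w\|_2$. Hence

$$L_\epsilon(rD)^{1/2}\le J(q;w^2\mu_\epsilon)^{1/2}+\|1-w\|_2 .$$

Let $\epsilon\downarrow0$, $n\to\infty$, $K\uparrow X$ and $\tau\downarrow0$, in that order. By (A.4), $\limsup L_\epsilon(rD)\le\mathcal J(p)$.

*Convex windows.* If $D$ is convex, then $c'\bar D\subset cD$ for $c'<c$. The two bounds for $cD$ therefore agree at every continuity point of the monotone function $c\mapsto\Lambda(c\bar D)$. ∎

**Proof of Theorem 2.** It suffices to work along a sequence with a tangent. Write $g=g(\xi)$. The function $p_*=g/(1+g)$, constant in $x$, is admissible for $\{0\}$. By Lemma 1(b),

$$\mathcal J(p_*)=\mathbf E\frac{M(Q)+g^2}{(1+g)^2}\le v_0 .$$

With Theorem 1, this proves (i).

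By Theorem 1, the first condition in (ii) is equivalent to $\Lambda(c\bar D)=v_0$ for all $c<1$. By Lemma 1(c), the second is equivalent to

$$\int k\,dM=g\int k\quad\text{almost surely, for each }k\in\mathcal P(D).\tag{A.5}$$

If $p_*+b$ is admissible and has finite cost, then

$$\mathcal J(p_*+b)=\mathcal J(p_*)-2\operatorname{Re}\mathbf E\Big\{\frac1{1+g}\int_Qb\,(dM-g\,dx)\Big\}+\mathbf E\int_Q|b|^2(dM+dx).$$

Suppose $b=k*Y$, with $Y$ jointly stationary with $M$ given $\xi$. Subject to absolute integrability, Fubini's theorem and stationarity give

$$E\Big\{\int_Qb\,(dM-g\,dx)\Bigm|\xi\Big\}=E\Big\{Y(0)\Big(\int k\,dM-g\int k\Big)\Bigm|\xi\Big\}.$$

Suppose $\Lambda(c\bar D)=v_0$ for all $c<1$, so that $p_*$ is a minimizer for each $c$. Take $k\in\mathcal P(D)$ and $Y(x)=\Phi(\xi,\theta_xM)$. Here $\Phi$ is bounded, continuous and complex valued, and vanishes for $\xi$ outside a compact subset of $X$. For some $c<1$, all the functions $p_*+t\,k*Y$ are admissible for $c\bar D$. The term linear in $t$ must vanish for every such $\Phi$, which gives (A.5).

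Conversely, assume (A.5), and apply it to $k=\psi(\eta\,\cdot)$ with $\eta$ small. Taking expectations gives $E\{M(Q)\mid\xi\}=g$, so $\mathcal J(p_*)=v_0$. Since this $k$ is nonnegative and is positive near $0$, stationarity also shows that the $M$-masses of unit cubes are almost surely bounded by a fixed multiple of $g$.

Now let $p_*+b$ be admissible for $c\bar D$, $c<1$, with finite cost. Then $b=k*b$ for $k=\hat u$, where $u\in C_c^\infty(D)$ equals $(2\pi)^{-d}$ near $c\bar D$. The bound on $M$ justifies the identity above with $Y=b$. By (A.5), the linear term vanishes, so $\mathcal J(p_*+b)\ge v_0$. ∎

**Proof of Theorem 3.**

*Equidistribution.* Let $u_j=\rho^{-1}(j)$. By (5), $u_{j+1}/u_j\to1$, and the ratio of the supremum to the infimum of $\rho'$ on $[u_j,u_{j+1}]$ tends to one. So for bounded measurable $G$ of period 1, the average of $G\circ\rho$ over this interval tends to $\int_0^1G$. In polar coordinates, this gives

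$$\int\varphi(\xi)G(\rho(|\xi|/\delta))\,d\xi\to\int\varphi\int_0^1G\tag{A.6}$$

for $\varphi\in C_c(X)$, and hence for all $\varphi\in L^1$.

*The tangent.* By (5), the functions $\xi\mapsto\log\{\rho'(|\xi|/\delta)/\rho'(1/\delta)\}$ are asymptotically equicontinuous and bounded on compact subsets of $X$. Put $r^0=2\pi\rho'(1/\delta)$, so that $r^0/\delta\to\infty$. It suffices to prove (14) along sequences for which

$$\rho'(|\xi|/\delta)/\rho'(1/\delta)\to\ell(\xi)\ \text{ locally uniformly on }X,\qquad r_\epsilon/r^0\to\lambda\in[0,\infty],$$

with $\ell$ positive and continuous.

We compute the tangent for the radius $r^0$, so now $R=r^0/\delta$. The density of $M_{\epsilon,\xi}$ is

$$g(\xi+x/R)\{P(\rho(|\xi/\delta+x/r^0|))+o(1)\}.$$

By the mean value theorem, locally uniformly in $\xi\in X$ and $x$,

$$\rho(|\xi/\delta+x/r^0|)-\rho(|\xi|/\delta)\to\frac{z\cdot x}{2\pi},\qquad z=\ell(\xi)\frac{\xi}{|\xi|}.$$

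For continuous $P$, (A.6) shows that the tangent is

$$M(dx)=g(\xi)P\Big(U+\frac{z\cdot x}{2\pi}\Big)dx,$$

where $U$ is uniform on $[0,1]$ and independent of $\xi$.

For general $P$, approximate it in $L^1[0,1]$ by a continuous periodic $P_1\ge0$. For $\xi$ and $x$ in compact subsets of $X$ and $\mathbb R^d$, (A.6) bounds the integrated difference between the two densities by $C\|P-P_1\|_1+o(1)$. The same bound holds for the two limits. Thus the formula for $M$ holds in general.

*The limiting problem.* Fix $c>0$. Given $\xi$, put $s=g(\xi)$ and $n=\lfloor c/\ell(\xi)\rfloor$, and let $a$ be the minimizer in (8). By uniqueness, $a$ has every period that $P$ has. Hence $p_*(x)=a(U+z\cdot x/2\pi)$ is a function of $(\xi,M)$ that commutes with shifts. It is admissible for $\bar B_c$ and has conditional cost $H_n(s)$.

By the normal equations for (8), the Fourier coefficients of $sP(1-a)-a$ vanish in degrees at most $n$. Given $\xi$, the stationary field

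$$e(x)=\{sP(1-a)-a\}(U+z\cdot x/2\pi)$$

therefore has its spectral measure on $\{kz:k\in\mathbb Z,\ |k|>n\}$. This set is disjoint from $\bar B_c$.

If $p$ is admissible for $\bar B_c$, then $p-p_*$ and $e$ are jointly stationary given $\xi$, with mutually singular spectral measures. So $E[\{p(0)-p_*(0)\}\overline{e(0)}\mid\xi]=0$. Expanding the squares, the conditional cost of $p$ is

$$H_n(s)+E\big[\{1+sP(U)\}|p(0)-p_*(0)|^2\bigm|\xi\big].$$

Consequently,

$$\Lambda(\bar B_c)=\int H_{\lfloor c/\ell(\xi)\rfloor}(g(\xi))\,d\xi .$$

*Conclusion.* All the integrands below are bounded by $g/(1+g)$, so dominated convergence and Fatou's lemma apply. By Theorem 1 and monotonicity in the window,

$$\liminf L_\epsilon(B_{r_\epsilon})\ge\Lambda(\bar B_{c_2})\ \text{ for }c_2>\lambda,\qquad\limsup L_\epsilon(B_{r_\epsilon})\le\Lambda(\bar B_{c_1})\ \text{ for }0<c_1<\lambda.$$

If $0<\lambda<\infty$, take $c_1=(1-\eta/2)\lambda$ and $c_2=(1+\eta/2)\lambda$. Since $H_n$ decreases in $n$,

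$$\limsup v_0\Psi_\epsilon(1+\eta)\le\Lambda(\bar B_{c_2}),\qquad\liminf v_0\Psi_\epsilon(1-\eta)\ge\Lambda(\bar B_{c_1}).$$

This gives (14).

If $\lambda=0$, let $c_2\downarrow0$ and use Theorem 2(i) for the upper bound. All three expressions in (14) tend to $1$.

If $\lambda=\infty$, let $c_1\to\infty$ and use $V_{\epsilon,r_\epsilon}\ge V_\epsilon$ and (6) for the lower bound. All three expressions tend to $v_0^{-1}\int H_\infty(g)=\int P^\beta$.

Finally, under the additional assumptions, $\ell(\xi)=|\xi|^{\gamma-1}$. If $0<\lambda<\infty$ and the exceptional case is excluded, $\lambda|\xi|^{1-\gamma}$ is not an integer for almost every $\xi$. Letting $\eta\downarrow0$ gives (15). The cases $\lambda=0$ and $\lambda=\infty$ were obtained above. ∎

**Proof of Theorem 4.**

*Reduction to an integral.* The function $\pi u^2h(u)$ is bounded, and $\sin\{t^2/(2\pi\Delta^2)\}$ tends weakly to zero. Hence

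$$\frac{\hat h(0)-\hat h(\Delta)}\Delta=\int\frac{1-\cos t}{\pi t^2}\,\pi(t/\Delta)^2h(t/\Delta)\,dt\to1.$$

It follows that $\sigma^2(\Delta,1)=\hat h(0)-\hat h(\Delta)^2/\hat h(0)\sim2\Delta$.

Put $u_\ell=2\pi(t+\ell)/\Delta$ and

$$G_\Delta(t)=\sum_\ell w_\ell(t)\,\pi u_\ell^2h(u_\ell).$$

The sampled sequence has spectral density $\Delta G_\Delta(t)/(4\pi\sin^2\pi t)$ at frequency $2\pi t$. The Kolmogorov–Szegő formula states that the one-step prediction error is $2\pi$ times the geometric mean of the spectral density. Since $\int_0^1\log(4\sin^2\pi t)\,dt=0$,

$$\sigma^2(\Delta,\infty)=2\Delta\exp\int_0^1\log G_\Delta(t)\,dt .$$

*The limit.* Put $N=\Delta^{-2}$. By (11), for each $t\in(0,1)$,

$$G_\Delta(t)=1+\operatorname{Im}\{e^{2\pi iNt^2}A(t,2Nt,N)\}+o(1).$$

For integers $(j,k)\ne(0,0)$, the integral of $e^{2\pi iN(jt^2+2kt)}$ over any subinterval of $[0,1]$ tends to zero. So if $t$ is uniform, $(t,Nt^2\bmod1,2Nt\bmod1)$ converges in law to a uniform point $(t,x,y)$ of the unit cube. Along any sequence with $N\to z$ modulo one, $G_\Delta$ therefore converges in law to $1+\operatorname{Im}\{e^{2\pi ix}A(t,y,z)\}$.

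The functions $G_\Delta$ are uniformly bounded above. For $\Delta\le1$, the last term in (11) is nonnegative at $u_1$, so

$$G_\Delta(t)\ge w_1(t)\{1+\sin2\pi N(t+1)^2\}.$$

The substitution $v=N(t+1)^2$ shows that the logarithm of the right side is bounded in $L^2[0,1]$, uniformly in $N\ge1$. Thus $\log G_\Delta$ is uniformly integrable. For $0\le a\le1$,

$$\int_0^1\log(1+a\sin2\pi x)\,dx=\log\frac{1+\sqrt{1-a^2}}2.$$

Hence the ratio of errors tends to $\Gamma(z)$ along the sequence. Since $\Gamma$ is continuous by bounded convergence, and periodic, the first assertion follows.

*Properties of $\Gamma$.* On $[0,1]$, the function

$$b\mapsto\log\frac{1+\sqrt{1-b}}2=-\sum_{k\ge1}\binom{2k}k\frac{b^k}{2k\,4^k}$$

is concave. Also,

$$\iint|A|^2\,dy\,dt=\int_{\mathbb R}\Big(\frac{\sin\pi t}{\pi t}\Big)^4dt=\frac23.$$

Jensen's inequality gives the upper bound on $\Gamma$.

Expanding the power gives

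$$\int_0^1|A|^{2k}dy=\sum_{\sum\ell_i=\sum m_i}\ \prod_{i=1}^kw_{\ell_i}w_{m_i}\,\cos\Big\{2\pi z\sum_{i=1}^k(\ell_i^2-m_i^2)\Big\}.$$

Each integer $\sum(\ell_i^2-m_i^2)$ occurring here is even, so $\Gamma$ has period $1/2$. Each moment is largest at $z=0$, so $\Gamma(z)\ge\Gamma(0)$. The term with $k=2$, $(\ell_1,\ell_2)=(1,-1)$ and $(m_1,m_2)=(0,0)$ makes the inequality strict unless $2z\in\mathbb Z$.

It remains to evaluate $\Gamma(0)$. For $0\le y\le1$, Poisson summation gives $|A(t,y,0)|=|1-y+ye^{2\pi it}|$. Hence

$$\sqrt{1-|A(t,y,0)|^2}=\sqrt{1-(2y-1)^2}\,\sin\pi t.$$

For independent uniform $y$ and $t$, the right side has the law of the absolute value of one coordinate of a uniform point on the unit sphere in $\mathbb R^3$. That law is uniform on $[0,1]$. Therefore

$$\log\Gamma(0)=\int_0^1\log\frac{1+v}2\,dv=\log2-1.\qquad∎$$

## References

Alberti, G., Müller, S., 2001. A new approach to variational problems with multiple scales. *Communications on Pure and Applied Mathematics* 54, 761–825.

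Bao, J.Y., Ye, F., Yang, Y., 2020. Screening effect in isotropic Gaussian processes. *Acta Mathematica Sinica, English Series* 36, 512–534.

Chigansky, P., Kleptsyna, M., Marushkevych, D., 2018. Exact spectral asymptotics of fractional processes. arXiv:1802.09045.

Dal Maso, G., Modica, L., 1986. Nonlinear stochastic homogenization and ergodic theory. *Journal für die reine und angewandte Mathematik* 368, 28–42.

Porcu, E., Zastavnyi, V., Bevilacqua, M., Emery, X., 2020. Stein hypothesis and screening effect for covariances with compact support. *Electronic Journal of Statistics* 14, 2510–2528.

Sandier, E., Serfaty, S., 2012. From the Ginzburg–Landau model to vortex lattice problems. *Communications in Mathematical Physics* 313, 635–743.

Schäfer, F., Sullivan, T.J., Owhadi, H., 2021. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling & Simulation* 19, 688–730.

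Stein, M.L., 2002. The screening effect in kriging. *Annals of Statistics* 30, 298–323.

Stein, M.L., 2011. When does the screening effect hold? *Annals of Statistics* 39, 2795–2819.

Stein, M.L., 2015. When does the screening effect not hold? *Spatial Statistics* 11, 65–80.
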